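# Limit Policies and Sharp Momentum Thresholds of Actor-Critic Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-objective actor-critic algorithm MOAC of Zhou et al. (2024) averages its gradient weights with a momentum coefficient $\eta_t$. Existing guarantees bound its Pareto-stationarity error but do not say which policies it can converge to. We answer this question on every regular facet of the Pareto front, for tabular softmax policies and exact gradients. There are two transitions. (a) If $\sum_t 1/(t^2\eta_t)<\infty$, every policy in the facet is a limit. Otherwise the only possible limit in the facet is a weighted analytic center of its occupancy measures. (b) For $\eta_t\sim c/t$, this center attracts an open set of initializations once $c$ exceeds an explicit threshold. The threshold is sharp for up to three objectives, and for single-state problems with $M$ objectives and $K$ actions, where it equals $2-M/K$. The standard schedule $\eta_t=1/t$ is always on the unstable side. On a five-action problem it makes the policy swing between the two ends of the Pareto front forever, from almost every initialization, while the stationarity error tends to zero.

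## 1 Introduction

**1) Background and Motivation:** Multi-objective reinforcement learning (MORL) seeks a policy that balances $M$ returns $J=(J^1,\dots,J^M)^\top$. In a finite model the attainable returns form a polytope. Deterministic policies give only finitely many of its points, so most compromises require a randomized policy inside a face of the Pareto front.

MOAC (Zhou et al., 2024) looks for a compromise without being given preferences. It computes the minimum-norm weights of the multi-gradient descent algorithm (MGDA) over the probability simplex $\Lambda$, averages them over time, and ascends the weighted return:

$$
\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha\nabla J(\theta_t)\lambda_t,\\
\lambda_{t+1}&=(1-\eta_{t+1})\lambda_t+\eta_{t+1}\hat\lambda(\theta_{t+1}),
\qquad \hat\lambda(\theta)\in\arg\min_{\lambda\in\Lambda}\|\nabla J(\theta)\lambda\|_2^2 .
\end{aligned}\tag{1}
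$$

Zhou et al. bound the average stationarity error by $O((1+\sum_{t\le T}\eta_t)/T)$ plus sampling and critic terms. They also suggest that a positive $\eta_t$ helps to explore the Pareto front. They test $\eta_t\in\{t^{-1/2},t^{-1},t^{-2}\}$ and use $t^{-1}$ on real data.

In that bound the three schedules differ only in speed. We ask whether they also differ in outcome: *which points of the Pareto front can MOAC converge to under a given schedule?*

**2) Technical Challenges:**

a) The limits lie at infinity in parameter space, and the limiting weighted return is constant on each facet. Motion along a facet is therefore decided by vanishing terms, which a descent inequality discards.

b) MOAC initializes its weights by $\lambda_1=\hat\lambda(\theta_1)$. Its initial pairs form a null set, so an instability theorem for almost every pair $(\theta_1,\lambda_1)$ says nothing about them. The map $\hat\lambda$ can also be discontinuous.

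c) Instability inside a facet does not imply non-convergence, because the policy might settle at a vertex. Excluding this requires a global argument.

**3) Main Contributions:**

- We characterize the possible limits in a regular facet $F$. All of $F$ is reachable if $\sum_t1/(t^2\eta_t)<\infty$. Otherwise at most one point is reachable, and we identify it (Theorem 1).
- We find a stability threshold $c^*>1$ for that point when $\eta_t\sim c/t$ (Theorem 2). With two objectives, at least three actions and generic rewards, the schedules $t^{-1}$ and $t^{-2}$ almost never converge to a randomized policy (Corollary 3).
- We prove perpetual oscillation under $\eta_t=1/t$ on an explicit problem (Theorem 4). We also show that $c^*$ can grow linearly with the number of states (Proposition 5).

| Schedule $\eta_t$ | Possible limits in $F$ | Initializations converging in $F$ |
|---|---|---|
| $t^{-1/2}$ | every policy | contain an open set |
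| $(1+\ln t)/t$ | the center | contain an open set |
| $c/(t+c-1)$ with $c>c^*$ | the center | contain an open set |
| $t^{-1}$ or $t^{-2}$ | at most the center | form a null set |

All results concern the recursion (1) with exact gradients. The effects we describe therefore come from the averaging rule and not from sampling or critic error.

## 2 Related Work

**1) MGDA-type Methods and MORL:** The minimum-norm direction appears in Fliege & Svaiter (2000) and Désidéri (2012). Zhou et al. (2022) averaged the weights to control stochastic bias, and Zhou et al. (2024) brought this device to actor-critic learning. Hairi et al. (2025) keep the averaging and add preference vectors to explore the front. Chen (2026) proves an $\tilde O(1/T)$ stationarity rate for stochastic MGDA with growing batches. These guarantees control a gradient norm, which vanishes on the whole front.

Hu et al. (2026) prove weak Pareto optimality of accumulation points for gradient aggregation on convex objectives. Li et al. (2024) describe the faces of the MORL front. We know of no earlier result relating the averaging schedule to the set of reachable Pareto points.

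**2) Limits of Policy Gradient Methods:** For one objective, softmax policy gradient reaches the optimal value (Agarwal et al., 2021) at rate $\Theta(1/t)$ (Mei et al., 2020). This slow decay drives our results. Natural-gradient methods favor high-entropy optimal policies (Hu et al., 2022; Müller & Cayci, 2024). Our limit instead maximizes a logarithmic barrier. Such analytic centers are classical in interior-point theory (Sonnevend, 1986; Adler & Monteiro, 1991), although (1) contains no barrier.

**3) Oscillation and Instability:** Time averaging produces lengthening cycles in fictitious play (Shapley, 1964), and Lagrangian methods oscillate in constrained RL (Moskovitz et al., 2023). Both concern a fixed game, whereas the weights in (1) pursue no prescribed target. We use the logarithmic time scale of stochastic approximation (Benaïm, 1999) and a standard cone argument. Panageas et al. (2019) prove a related stable-manifold theorem for vanishing step sizes.

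## 3 The Multi-Objective Actor-Critic Dynamics

### 3.1 Preliminaries of MORL

**1) System Model:** A multi-objective Markov decision process (MOMDP) has a finite state set $\mathcal S$, a set $\mathcal A$ of $K$ actions, a kernel $P$, and rewards $r(s,a)\in\mathbb R^M$ with $M\ge2$.

**Assumption 1 (MOMDP).** Every stationary policy induces an irreducible chain.

Let $d_\pi$ be the stationary distribution and $\mu_\pi(s,a)=d_\pi(s)\pi(a|s)$ the occupancy measure. The average reward is $J(\pi)=\sum_{s,a}\mu_\pi(s,a)r(s,a)$. The map $\pi\mapsto\mu_\pi$ is a bijection onto the polytope of probability vectors satisfying flow balance, with inverse given by conditioning (Puterman, 1994, Section 8.8). Both directions are smooth and rational.

Normalized discounted returns with a common discount $\gamma$ and a full-support initial law $\rho$ are included, by replacing $P$ with $\gamma P+(1-\gamma)\rho$.

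**2) Policy Gradient:** We use $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ with $\theta$ in
$$\Theta=\Big\{\theta:\sum_a\theta(s,a)=0\text{ for all }s\Big\},\qquad D=\dim\Theta=|\mathcal S|(K-1).$$
Let $\mathrm{Adv}^\lambda_\pi$ be the advantage function for the reward $\lambda^\top r$. The standard policy-gradient and performance-difference identities are

$$\partial_{\theta(s,a)}\lambda^\top J=\mu_\pi(s,a)\,\mathrm{Adv}^\lambda_\pi(s,a),\tag{2}$$

$$\lambda^\top J(\pi')-\lambda^\top J(\pi)=\sum_{s,a}\mu_{\pi'}(s,a)\,\mathrm{Adv}^\lambda_\pi(s,a).\tag{3}$$

The gradients $\nabla J^i$ lie in $\Theta$, are bounded, and have a common Lipschitz constant $L$.

### 3.2 The MOAC Recursion

A *run* is a solution of (1) starting from some $(\theta_1,\lambda_1)\in\Theta\times\Lambda$. Ties in the definition of $\hat\lambda$ are broken by least Euclidean norm. A run is *self-initialized* if $\lambda_1=\hat\lambda(\theta_1)$, which corresponds to $\eta_1=1$. It *converges to* $\pi$ if $\pi_t:=\pi_{\theta_t}\to\pi$.

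**Assumption 2 (Step Sizes).** We have $0<\alpha<1/L$. The sequence $\eta_t$ is nonincreasing, $0<\eta_t<1$ for $t\ge2$, and $c=\lim_t t\eta_t\in[0,\infty]$ exists. If $c=\infty$, then $t\eta_t$ is nondecreasing.

Both assumptions hold throughout. Put
$$H=\sum_t \frac1{t^2\eta_t}.$$
If $c<\infty$, then $H=\infty$.

### 3.3 Facets and Their Centers

**Definition 1 (Regular Facet).** Let $\mathcal A_s\subset\mathcal A$ have sizes $1\le m_s<K$ with $\sum_s(m_s-1)=M-1$. Let $F$ be the set of policies whose support at each $s$ is exactly $\mathcal A_s$. We call $F$ a regular facet if:

- (a) $J(F)$ has dimension $M-1$;
- (b) for some $\bar\lambda\in\Lambda$ with positive entries, the maximizers of $\bar\lambda^\top J$ form exactly the closure of $F$.

Thus $F$ is relatively open. For $K>M$ and generic rewards, every $(M-1)$-dimensional face of the Pareto front arises in this way (Corollary 3).

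**Definition 2 (Center).** Put $\omega_s=1-m_s/K$. The center $\pi^F$ is the maximizer over $F$ of

$$\Psi(\pi)=\sum_s\omega_s\sum_{a\in\mathcal A_s}\log\mu_\pi(s,a).\tag{4}$$

As a function of $\mu$, $\Psi$ is strictly concave and tends to $-\infty$ at the relative boundary. Hence $\pi^F$ exists and is the only critical point.

Let $Z\subset\Theta$ consist of the vectors supported on the pairs with $a\in\mathcal A_s$. We parametrize $F$ by $z\in Z$ through $\pi_z(a|s)\propto e^{z(s,a)}$ on $\mathcal A_s$, and write $z^*$ for the center. Let $g_s(z)$ be the geometric mean of $\mu_{\pi_z}(s,a)$ over $a\in\mathcal A_s$, and let $\ell_s=\nabla\log g_s(z^*)\in Z$. Define symmetric operators on $Z$ by

$$(\Omega z)(s,a)=\omega_s z(s,a),\qquad Q=\sum_s\omega_sm_s\,\ell_s\ell_s^\top .\tag{5}$$

Let $\omega=\|\Omega\|\in(0,1)$ and $\nu=\|Q\|$ be their spectral norms. The *threshold* $c^*$ of $F$ is the larger root of

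$$(c-\omega)(c-1-\nu)=\nu+\omega.\tag{6}$$

Substitution shows that $1+\nu+\omega\le c^*<2+\nu$.

## 4 Limit and Stability Analysis for MOAC

We first determine the possible limits and then their stability. All proofs are in the Appendix.

### 4.1 The Possible Limits

**Theorem 1.** Let $F$ be a regular facet.

- (a) If $H<\infty$, every policy in $F$ is the limit of a self-initialized run. For every nonempty relatively open $V\subset F$, there is a nonempty open set of $\theta_1$ whose self-initialized runs converge to points of $V$.
- (b) If $H=\infty$, every run that converges to a point of $F$ converges to $\pi^F$.

**Remark 1.** The mechanism is easiest to see when $c=\infty$. Suboptimal actions keep probability of order $1/t$, and this pushes the policy along the facet by $-\nabla\Psi/t$. The minimum-norm weights cancel the push to first order. Averaged weights respond to an earlier and larger push, so they overcompensate by a relative amount $1/(t\eta_t)$. What remains is gradient ascent on $\Psi$ with step size $1/(t^2\eta_t)$.

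**Remark 2.** The center depends on the rewards only through the sets $\mathcal A_s$. When $H=\infty$, the initialization and the scales of the objectives may affect which facet is approached, but they cannot move the limit within it.

### 4.2 Stability of the Center

**Theorem 2.** Let $F$ be a regular facet and let $H=\infty$. Let $\mathcal N\subset\Theta\times\Lambda$ be the set of initial pairs whose runs converge to a point of $F$.

- (a) If $c\le1$, then $\mathcal N$ has Hausdorff dimension at most $D-(M-1)$. In particular, for almost every $\theta_1$, no choice of $\lambda_1$ gives a limit in $F$.
- (b) If $c^*<c\le\infty$, there is a nonempty open set of $\theta_1$ whose self-initialized runs converge to $\pi^F$.
- (c) Suppose all states with $m_s\ge2$ have the same $m_s$, which is automatic if $M\le3$ or $|\mathcal S|=1$. Then $\mathcal N$ is a null set for every $c<c^*$. If $M=2$ or $|\mathcal S|=1$, the conclusion of (a) holds for every $c<c^*$.

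**Remark 3.** If transitions do not depend on actions, then $\pi^F$ is uniform on each $\mathcal A_s$ and $Q=0$. Hence $c^*=1+\omega<2$, and for a single state
$$c^*=2-M/K.$$
In such models, changing $1/t$ to $2/(t+1)$ stabilizes every center. In general MOMDPs, $\eta_t=(1+\ln t)/t$ does so. Both schedules retain $\eta_1=1$ and $T^{-1}\sum_{t\le T}\eta_t=\tilde O(1/T)$, the two properties that motivated $1/t$.

For generic rewards, regularity need not be assumed.

**Corollary 3.** Let $K>M$. For Lebesgue-almost every reward function:

- (a) Each $(M-1)$-dimensional face of the Pareto front is the closure of $J(F)$ for a regular facet $F$. Each limit of a run that uses at least $|\mathcal S|+M-1$ state-action pairs lies in a regular facet.
- (b) If $c\le1$, then for almost every $\theta_1$ and every $\lambda_1$, a limit of the run, if it exists, uses at most $|\mathcal S|+M-2$ pairs. For $M=2$ it is deterministic.
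- (c) If $M=2$, one finite set of policies contains the limits of all convergent runs under all schedules with $H=\infty$.

## 5 Examples

We examine two families analytically.

**1) Perpetual Oscillation:** Take one state and $K\ge5$ actions, with
$$r(1)=(1,0),\qquad r(2)=(0,1),\qquad r(b)=(0,0)\quad(b\ge3).$$
The Pareto front is the segment $J^1+J^2=1$.

**Theorem 4.** On this problem let $\eta_t=1/t$. For almost every $\theta_1$ and every $\lambda_1$,
$$J^1(\theta_t)+J^2(\theta_t)\to1,\qquad \min_{\lambda\in\Lambda}\|\nabla J(\theta_t)\lambda\|_2\to0,$$
and yet
$$\liminf_t J^i(\theta_t)=0,\qquad\limsup_t J^i(\theta_t)=1\qquad(i=1,2).$$

Each objective thus comes arbitrarily close to its worst value infinitely often. The oscillation can be slow enough to escape notice. For $K=5$, one turn of the linearized spiral around the center (Appendix C) multiplies $t$ by about $6.6\times10^3$.

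**2) Large Thresholds:** No fixed constant in $c/t$ works for all models.

**Proposition 5.** For every $k\ge1$ there is an MOMDP with $M=2$, $K=3$ and $|\mathcal S|=2k+1$ that has a regular facet with $c^*>|\mathcal S|/3$.

## 6 Conclusion and Future Work

The momentum schedule of MOAC determines which compromises it can converge to. As the averaging becomes heavier, the reachable part of a facet shrinks from the whole facet to its center, and then the center loses stability.

Our attraction results are local. We have not classified limits in lower-dimensional faces, treated $c=c^*$, or found the exact threshold when randomized states have unequal support sizes. Sampled gradients, function approximation and objective-dependent discounts also remain open.

## Broader Impact

This work is theoretical. Theorem 4 suggests monitoring each return during training, since a small stationarity error does not certify a stable trade-off.

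# Appendix

We write $\Delta X_t=X_{t+1}-X_t$ and $n=M-1$, and $|\cdot|$ is the Euclidean norm. Positive constants $C,\kappa$ may change from line to line. Logarithms of vectors are taken entrywise. In Appendices A–C, $F$ is a fixed regular facet.

## A Supporting Lemmas

Call a pair $j=(s,b)$ *inferior* if $b\notin\mathcal A_s$. The vectors
$$\chi_j=\mathbf 1_{(s,b)}-\frac1{m_s}\sum_{a\in\mathcal A_s}\mathbf 1_{(s,a)}$$
form a basis of the orthogonal complement of $Z$ in $\Theta$. Their Gram matrix $\Gamma$ is block diagonal, with block $I+\mathbf 1\mathbf 1^\top/m_s$ at state $s$.

We describe $\theta$ by its orthogonal projection $z\in Z$ and the numbers $q_j=e^{\langle\chi_j,\theta\rangle}$. The policy at $s$ is proportional to $e^{z(s,a)}$ on $\mathcal A_s$ and to $q_{(s,b)}$ elsewhere. Hence $J(z,q)$ extends smoothly across $q=0$. A run converges to a point of $F$ exactly when $q_t\to0$ and $z_t$ converges. We put $\delta=\lambda-\bar\lambda\in\mathbf 1^\perp$.

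Fix $\pi\in F$ and apply (3) to policies that differ from it at one state. This shows that $\mathrm{Adv}^{\bar\lambda}_\pi$ vanishes on each $\mathcal A_s$ and equals some $-\mathrm{gap}_j<0$ at each inferior pair. For $j=(s,b)$ set
$$w_j(z)=\mathrm{gap}_j\,g_s(z),\qquad y_j^*=m_s/K,\qquad x_j^*=y_j^*/w_j(z^*).$$
Since $\Psi=\sum_s\omega_sm_s\log g_s$,

$$\Gamma y^*=\mathbf 1,\qquad\sum_jy_j^*\nabla\log w_j=\nabla\Psi .\tag{7}$$

Along a run we use the rescaled variables
$$x_t=\alpha tq_t,\qquad y_{j,t}=x_{j,t}w_j(z_t),\qquad u_t=\alpha t\delta_t,\qquad X_t=(z_t,\log x_t,u_t).$$
Finally, let $X^*=(z^*,\log x^*,0)$.

**Lemma 6 (Local Form).** Let $\mathcal B\subset Z$ be compact. For $(z,q)$ near $\mathcal B\times\{0\}$ and all $\delta$, the updates satisfy

$$\Delta z=\alpha\Big[B(z,q)\delta-\sum_jq_j\nabla_zw_j(z,q)\Big]=\alpha B(z,q)(\delta-\hat\delta)+O(|q|^2),\tag{8}$$

$$\Delta\theta(j)=-\alpha q_jW_j(z,q,\delta),\qquad \Delta\log q=-\alpha\Gamma\,(q_jW_j)_j,\tag{9}$$

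$$\hat\delta(z,q):=\hat\lambda(\theta)-\bar\lambda=B(z,0)^{-1}\sum_jq_j\nabla w_j(z)+O(|q|^2).\tag{10}$$

Here $B,w_j,W_j,\hat\delta$ are smooth, $B:\mathbf 1^\perp\to Z$ is invertible, and $w_j(z,0)=W_j(z,0,0)=w_j(z)>0$.

*Proof.* By (3), $\bar\lambda^\top J=\max\bar\lambda^\top J-\sum_jq_jw_j(z,q)$, where
$$w_j(z,q)=\frac{\mathrm{gap}_j\,d_\pi(s)}{\sum_{a\in\mathcal A_s}e^{z(s,a)}+\sum_{b\notin\mathcal A_s}q_{(s,b)}}.$$
At $q=0$ this equals $w_j(z)$, because $z(s,\cdot)$ sums to zero. Define $B\delta=\nabla_z(\delta^\top J)$ and $W_j=-\partial_{q_j}(\lambda^\top J)$. The chain rule splits $\nabla J\,\lambda$ orthogonally into
$$v^Z=B\delta-\sum_jq_j\nabla_zw_j,\qquad v^\perp=-\sum_jq_jW_j\chi_j.$$
This gives (9) and the first equality in (8).

By Definition 1, the differential of $J(\cdot,0)$ maps $Z$ onto $\bar\lambda^\perp$. So $B(z,0)\delta=0$ forces $\delta\in\mathbb R\bar\lambda\cap\mathbf 1^\perp=\{0\}$, and $B$ is invertible for small $q$.

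The quadratic $|v^Z|^2+|v^\perp|^2$ is therefore strongly convex in $\delta$. Its minimizer over $\mathbf 1^\perp$ is smooth in $(z,q)$ and vanishes at $q=0$. Since $\bar\lambda>0$, this minimizer is feasible for small $q$ and equals $\hat\delta$. Both $v^\perp$ and $\partial_\delta v^\perp$ are $O(|q|)$, so the normal equations give $v^Z=O(|q|^2)$ at $\hat\delta$. This proves (10) and the second equality in (8). ∎

**Lemma 7 (Decay of Inferior Actions).**

- (a) Suppose the inferior pairs at a state $s$ satisfy $q_{j,t}\to0$ and $\Delta\theta_t(j)=-q_{j,t}v_jG_t(1+o(1))$, with constants $v_j>0$ and a common bounded sequence $G_t>0$. Then $q_{j,t}v_j/(q_{j',t}v_{j'})\to1$ for any two of them.
- (b) If a run converges to a point of $F$, then $\delta_t\to0$ and $y_t\to y^*$.

*Proof.* (a) Let $\bar\theta_t=-m_s^{-1}\sum_j\theta_t(j)$ be the mean logit on $\mathcal A_s$, so that $q_j=e^{\theta(j)-\bar\theta}$. Then
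$$\Delta e^{-\theta_t(j)}\sim v_jG_te^{-\bar\theta_t}.$$
If $\sum_tG_te^{-\bar\theta_t}$ were finite, all $\theta_t(j)$ and $\bar\theta_t$ would have finite limits, contradicting $q_{j,t}\to0$. So the sum diverges, and the Stolz–Cesàro theorem gives the claim.

(b) By (10), $\hat\delta_t\to0$. If $\sum\eta_t=\infty$, averaging gives $\delta_t\to0$. If $\sum\eta_t<\infty$, then $\delta_t$ converges, and its limit is zero by (8) and $\Delta z_t\to0$.

Hence $W_j\to w_j(z_\infty)$, and (a) applies with $v_j=w_j(z_\infty)$. The rows of $\Gamma$ at state $s$ sum to $K/m_s$. So (9) gives $\Delta(1/q_{j,t})\to\alpha w_j(z_\infty)K/m_s$, which implies $y_{j,t}\to m_s/K$. ∎

**Lemma 8 (Vanishing Steps).** Let $f$ be $C^1$ near a zero $Y^*\in\mathbb R^N$, and let $\mathcal L=Df(Y^*)$.

- (a) Let $\Delta Y_t=f_t(Y_t)/t$, where $f_t\to f$ in $C^1$ near $Y^*$. Suppose $\mathcal L$ has $k$ eigenvalues with positive real part, counted with multiplicity. There is a ball around $Y^*$ such that, for all large $t$, the points $Y_t$ whose forward orbits stay in the ball form a set of Hausdorff dimension at most $N-k$.
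- (b) Let $\Delta Y_t=\beta_t(f(Y_t)+r_t)$, where $0<\beta_t\to0$ and $\sum\beta_t=\infty$. Suppose all eigenvalues of $\mathcal L$ have negative real part. For small $\epsilon$ and large $T$, if $|Y_T-Y^*|\le\epsilon$ and $|r_i|\le\epsilon$ for $T\le i<t$, then $|Y_t-Y^*|\le C\epsilon$. If this holds for all $t$ and $r_t\to0$, then $Y_t\to Y^*$.

*Proof.* (a) Split $v=v^++v^-$ along the spectral subspaces for positive and nonpositive real parts. Choose an inner product that makes these orthogonal and satisfies, for some $\kappa>0$,
$$\langle v^+,\mathcal Lv^+\rangle\ge3\kappa|v^+|^2,\qquad\langle v^-,\mathcal Lv^-\rangle\le\kappa|v^-|^2.$$
The difference of two orbits in the ball obeys $\Delta v_t=(\mathcal L+R_t)v_t/t$. Here $\|R_t\|$ is as small as we wish if the ball is small and $t$ is large. Thus $V_t=|v_t^+|^2-|v_t^-|^2$ satisfies
$$t\Delta V_t\ge6\kappa|v^+_t|^2-2\kappa|v_t^-|^2-2\kappa|v_t|^2=4\kappa V_t.$$
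Since $V_t$ is bounded, it cannot be positive. The set in question is therefore a Lipschitz graph over a subset of an $(N-k)$-dimensional space.

(b) In a Euclidean norm adapted to $\mathcal L$, near $Y^*$ and for large $t$,
$$|Y_{t+1}-Y^*|\le(1-\kappa\beta_t)|Y_t-Y^*|+\beta_t|r_t|.$$
Both claims follow. ∎

**Lemma 9 (Entry).** For each $\epsilon\in(0,1)$ there is an integer $A$ such that the following holds for all large integers $t_0$. The self-initialized run with $z_1=z^*$ and $q_1=x^*/(\alpha(1+t_0))$ satisfies
$$|z_t-z^*|<\epsilon\quad(t\le At_0),\qquad|X_{At_0}-X^*|<\epsilon.$$
The same holds for all self-initialized runs with sufficiently close $\theta_1$.

*Proof.* Put $\bar q_t=x^*/(\alpha(t+t_0))$ and
$$\rho_t=\max_{k\le t}\big(|z_k-z^*|+|\log q_k-\log\bar q_k|\big).$$
By (7), $\sum_j\bar q_{j,t}\nabla w_j(z^*)=0$ and $\Delta\log\bar q_t=-\alpha\Gamma(\bar q_{j,t}w_j(z^*))_j+O(t_0^{-2})$.

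While $\rho_t\le1$, (10) gives $|\hat\delta_k|\le C(\rho_t/t_0+t_0^{-2})$ for $k\le t$. The same bound holds for $\delta_t$, which is a convex combination of these vectors. Then (8) and (9) give $\Delta\rho_t\le C(\rho_t/t_0+t_0^{-2})$, so $\rho_t\le e^{Ct/t_0}/t_0$.

For fixed $A$ and $t_0\to\infty$, it follows that $\rho_{At_0}\to0$ and
$$X_{At_0}\to\Big(z^*,\ \log\frac{Ax^*}{A+1},\ 0\Big).$$
Choose $A$ large and then $t_0$ large. This finite orbit stays where $\hat\lambda$ is smooth, which gives the last assertion. ∎

**Lemma 10 (Lag).** Let $c=\infty$, let $\mathcal B\subset Z$ be a closed ball, and fix $C_0>0$. Put $e_t=\delta_t-\hat\delta_t$ and $E_t=\alpha t^2\eta_te_t$.

(a) There is $C$ such that the following holds for all large integers $t_0$ and all self-initialized runs with $|q_1|\le C_0/(1+t_0)$. As long as $z_1,\dots,z_t\in\mathcal B$, with $\tau=t+t_0$,
$$|q_t|\le\frac C\tau,\qquad|e_t|+|\Delta z_t|\le\frac C{\tau^2\eta_\tau}.$$

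(b) Suppose also that $H=\infty$, and let $\epsilon_t\to0$. At large times with $z_t\in\mathcal B$, $|x_t|\le C_0$ and $|\delta_t|\le\epsilon_t$,

$$\Delta E_t=\eta_t\big[B(z_t,0)^{-1}\nabla\Psi(z_t)-E_t+O(|y_t-y^*|)+o(1)(1+|E_t|)\big],\tag{11}$$

$$t^2\eta_t\,\Delta z_t=B(z_t,0)E_t+o(1)(1+|E_t|).\tag{12}$$

The error terms are uniform over runs.

*Proof.* By (1),

$$e_{t+1}=(1-\eta_{t+1})(e_t-\Delta\hat\delta_t).\tag{13}$$

(a) Self-initialization and (10) give $|\delta_t|\le C\max_{k\le t}|q_k|$. Inductively, $q_t$ and $\delta_t$ stay small, $W_j\ge\kappa$, and each $q_j$ decreases. The matrix $\Gamma$ has nonnegative entries and diagonal entries at least one, so (9) gives $\Delta(1/q_j)\ge\alpha\kappa$. This proves the bound on $q_t$.

By (10), $\partial_z\hat\delta=O(|q|)$. With (8) and (9), this gives $|\Delta\hat\delta_t|\le C(|e_t|/\tau+\tau^{-2})$. Since $\eta_{t+1}\ge\eta_\tau$ and $\tau\eta_\tau\to\infty$, for large $t_0$ we obtain
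$$|e_{t+1}|\le(1-\eta_\tau/2)|e_t|+C_1\tau^{-2}.$$
When $\tau\eta_\tau\ge8$ we have $1-\eta_\tau/4\le\tau^2/(\tau+1)^2$. Induction from $e_1=0$ then gives $|e_t|\le4C_1/(\tau^2\eta_\tau)$. Equation (8) gives the bound on $\Delta z_t$.

(b) Since $H=\infty$, we have $\eta_t\to0$, and (12) follows from (8). By (9), $t\Delta q_j=-q_j((\Gamma y_t)_j+o(1))$. Expanding the smooth function (10) yields
$$\alpha t^2\Delta\hat\delta_t=-B(z_t,0)^{-1}\sum_jy_{j,t}(\Gamma y_t)_j\nabla\log w_j(z_t)+O(t|e_t|)+o(1).$$
By (7), the sum is $\nabla\Psi(z_t)+O(|y_t-y^*|)$. Also $t|e_t|=o(1)|E_t|$. Assumption 2 gives $\eta_{t+1}/\eta_t=1+O(1/t)$ and $1/t=o(\eta_t)$. Multiplying (13) by $\alpha(t+1)^2\eta_{t+1}$ now gives (11). ∎

## B Proof of Theorem 1

### B.1 The Case $H<\infty$

Fix a target $\bar z\in Z$ and $\epsilon>0$. Apply Lemma 10(a) to the ball of radius $2\epsilon$ around $\bar z$. Take $t_0$ so large that $C\sum_{\tau>t_0}1/(\tau^2\eta_\tau)\le\epsilon$.

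Every self-initialized run with $|z_1-\bar z|\le\epsilon$ and $|q_1|\le C_0/(1+t_0)$ then stays in this ball. It converges to a point of $F$ with $|z_\infty-z_1|\le\epsilon$. This proves the assertion about open sets.

Now fix one such $q_1$. The convergence is uniform in $z_1$, so $z_1\mapsto z_\infty$ is continuous. The map $z_1\mapsto\bar z+z_1-z_\infty$ sends the closed $\epsilon$-ball around $\bar z$ into itself. By Brouwer's theorem it has a fixed point, and there $z_\infty=\bar z$.

### B.2 The Case $H=\infty$, $c=\infty$

Suppose a run converges to a point of $F$. By Lemma 7(b), $\delta_t\to0$ and $y_t\to y^*$, so Lemma 10(b) applies. Since $\sum\eta_t=\infty$, (11) gives $E_t\to B(z_\infty,0)^{-1}\nabla\Psi(z_\infty)$. Then (12) gives
$$t^2\eta_t\Delta z_t\to\nabla\Psi(z_\infty).$$
As $z_t$ converges and $H=\infty$, this limit is zero. Hence $z_\infty=z^*$.

### B.3 The Case $c<\infty$

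We prove the stronger statement that convergence to a point of $F$ implies $X_t\to X^*$. Put $\hat u_t=\alpha t\hat\delta_t$. Equations (8) and (1) give the exact identities

$$
\begin{aligned}
t\Delta z_t&=B(z_t,q_t)u_t-\sum_jx_{j,t}\nabla_zw_j(z_t,q_t),\\
t\Delta u_t&=u_t-t\eta_{t+1}\big[(1+1/t)u_t-\hat u_{t+1}\big].
\end{aligned}\tag{14}
$$

Let $B=B(z_\infty,0)$, $\bar u=B^{-1}\nabla\Psi(z_\infty)$ and $v_t=u_t-\bar u$. By Lemma 7(b), (7) and (10), we have $\hat u_t\to\bar u$, and (14) becomes

$$
\begin{aligned}
tB^{-1}\Delta z_t&=v_t+o(1)(1+|v_t|),\\
t\Delta v_t&=\bar u+(1-c)v_t+o(1)(1+|v_t|).
\end{aligned}\tag{15}
$$

Suppose $|v_t|\ge\epsilon$ for infinitely many $t$. The second line and Gronwall's inequality give a number $b>0$, independent of these $t$, such that $|v_k-v_t|\le|v_t|/2$ for $t\le k\le(1+b)t$. For large $t$, the first line then gives
$$\big\langle B^{-1}\Delta z_k,\ v_t/|v_t|\big\rangle\ge\frac\epsilon{4k}$$
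throughout this window. Summing over the window contradicts the convergence of $z_t$.

Thus $v_t\to0$. The second line of (15) now gives $t\Delta v_t\to\bar u$, which forces $\bar u=0$. Hence $z_\infty=z^*$, $u_t\to0$ and $x_t\to x^*$. ∎

## C Proof of Theorem 2

### C.1 The Limiting Vector Field

Let $c<\infty$. By (9) and (14), $t\Delta X_t$ is a smooth function of $(X_t,1/t,t\eta_{t+1})$ near $(X^*,0,c)$. For the term $\hat u_{t+1}$, this uses the smoothness of $\hat\delta$ and $\hat\delta(z,0)=0$. Therefore $\Delta X_t=f_t(X_t)/t$, with $f_t\to f$ in $C^1$ near $X^*$.

In the coordinates $(z,\log y,u)$, the field $f$ is
$$
\begin{aligned}
\dot z&=B(z,0)u-\sum_jy_j\nabla\log w_j(z),\\
(\log y_j)^{\displaystyle\cdot}&=1-(\Gamma y)_j+\langle\nabla\log w_j(z),\dot z\rangle,\\
\dot u&=u-cB(z,0)^{-1}\dot z.
\end{aligned}
$$
By (7), it vanishes at $X^*$.

Next we compute $\nabla^2\Psi(z^*)$. At the center, the differential of $\Psi$ in $\mu$ vanishes along the occupancy face. So second derivatives of $z\mapsto\mu_{\pi_z}$ do not contribute. Also $\log\mu_{\pi_z}(s,a)=z(s,a)+\log g_s(z)$. For $\xi\in Z$, using $\sum_a\xi(s,a)=0$, we get
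$$-\xi^\top\nabla^2\Psi(z^*)\xi=\sum_s\omega_s\sum_{a\in\mathcal A_s}\big(\xi(s,a)+\ell_s^\top\xi\big)^2=\xi^\top(\Omega+Q)\xi.$$

Let $\xi,\zeta,v$ be the perturbations of $z$, $\log y$ and $B(z^*,0)u$. Write $\ell_j=\ell_s$ for $j=(s,b)$. The linearization at $X^*$ is

$$
\begin{aligned}
\dot\xi&=v+(\Omega+Q)\xi-\sum_jy_j^*\zeta_j\ell_j,\\
\dot\zeta&=-\Gamma\,\mathrm{diag}(y^*)\,\zeta+(\ell_j^\top\dot\xi)_j,\\
\dot v&=v-c\dot\xi .
\end{aligned}\tag{16}
$$

### C.2 The Spectrum

The block of $\Gamma\,\mathrm{diag}(y^*)$ at state $s$ is $(m_sI+\mathbf 1\mathbf 1^\top)/K$. It is positive definite and fixes constant vectors.

Let $\operatorname{Re}\sigma\ge0$ and $\sigma\ne1$. The last two eigenvalue equations of (16) have the unique solution
$$\zeta_j=\frac\sigma{1+\sigma}\ell_j^\top\xi,\qquad v=\frac{c\sigma}{1-\sigma}\xi.$$
Substitute these into the first equation, use $\sum_jy_j^*\ell_j\ell_j^\top=Q$, and multiply by $\sigma^2-1$. We find that $\sigma$ is an eigenvalue exactly when the matrix

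$$\sigma^3I+\sigma^2(cI-\Omega)+\sigma\big((c-1)I-Q\big)+\Omega+Q\tag{17}$$

is singular. For $c>0$, the value $\sigma=1$ is not an eigenvalue of (16), and (17) equals $2cI$ there. So the equivalence extends to $\sigma=1$.

Take the Hermitian product of (17) with a unit null vector. Every eigenvalue covered by the equivalence is then a root of

$$\sigma^3+(c-\omega')\sigma^2+(c-1-\nu')\sigma+(\omega'+\nu')\tag{18}$$

for some $0<\omega'\le\omega$ and $0\le\nu'\le\nu$. We use two facts about this cubic.

- By the Routh–Hurwitz criterion, all roots have negative real part exactly when $c>1+\nu'$ and $(c-\omega')(c-1-\nu')>\omega'+\nu'$.
- Separating real and imaginary parts shows that a root on the imaginary axis requires $c>1+\nu'$ and $(c-\omega')(c-1-\nu')=\omega'+\nu'$.

**(i) $c\le1$.** There are no imaginary eigenvalues. This remains true if we replace every $\ell_j$ by $\rho\ell_j$ and $Q$ by $\rho^2Q$ in (16), for $\rho\in[0,1]$. The number of eigenvalues with positive real part is therefore independent of $\rho$.

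At $\rho=0$, the $\zeta$ block decouples and is stable. Each of the $n$ eigenvalues $\omega'$ of $\Omega$ contributes the two roots of
$$\sigma^2-(1+\omega'-c)\sigma+\omega',$$
and both have positive real part. Thus (16) has exactly $2n$ such eigenvalues.

**(ii) $c>c^*$.** Here $c>1+\nu$, and
$$(c-\omega')(c-1-\nu')\ge(c-\omega)(c-1-\nu)>\omega+\nu\ge\omega'+\nu'.$$
Hence all eigenvalues of (16) have negative real part.

**(iii) $\Omega=\omega I$ and $0<c<c^*$.** On a top eigenvector of $Q$, (17) acts as (18) with $(\omega',\nu')=(\omega,\nu)$. This cubic fails the Routh–Hurwitz criterion and has no imaginary root. So (16) has an eigenvalue with positive real part.

If $M=2$ or $|\mathcal S|=1$, then also $Q=\nu I$. In that case no eigenvalue meets the imaginary axis for $c\in[0,c^*)$, and the count $2n$ from (i) persists on this whole interval.

### C.3 Parts (a) and (c)

Suppose (16) has $k$ eigenvalues with positive real part. By B.3, each run starting in $\mathcal N$ eventually stays in the ball of Lemma 8(a). For fixed $t$, the map $(\theta_t,\lambda_t)\mapsto X_t$ is affine and invertible. So at some time $t$ the pair $(\theta_t,\lambda_t)$ belongs to a set $\mathcal N_t$, independent of the run, of dimension at most $D+n-k$.

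We claim that taking preimages under one step of (1) does not increase Hausdorff dimension. The function $\hat\lambda$ is semialgebraic in the policy. The domain of a semialgebraic function splits into finitely many cells on each of which it is $C^1$ (van den Dries, 1998, Chapter 7). Hence $\Theta$ is a countable union of sets on which $\hat\lambda$ is Lipschitz.

For $\theta_{t+1}$ in one of these sets,
$$\lambda_t=\frac{\lambda_{t+1}-\eta_{t+1}\hat\lambda(\theta_{t+1})}{1-\eta_{t+1}}$$
is Lipschitz in $(\theta_{t+1},\lambda_{t+1})$. So is $\theta_t$, because any two runs satisfy
$$(1-\alpha L)|\theta_t-\theta_t'|\le|\theta_{t+1}-\theta_{t+1}'|+C|\lambda_t-\lambda_t'|.$$
Lipschitz maps and countable unions preserve upper bounds on Hausdorff dimension, which proves the claim.

Pulling each $\mathcal N_t$ back to time $1$ gives $\dim\mathcal N\le D+n-k$. Parts (a) and (c) follow from (i) and (iii). When $k=2n$, the projection of $\mathcal N$ to $\Theta$ has dimension at most $D-n<D$ and is null.

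### C.4 Part (b)

Let $c^*<c<\infty$. Lemma 9 brings an open set of self-initialized runs arbitrarily close to $X^*$ at an arbitrarily late time. By (ii) and Lemma 8(b), applied with $r_t=f_t(X_t)-f(X_t)$, these runs satisfy $X_t\to X^*$.

Now let $c=\infty$, and let $\mathcal B$ be the unit ball around $z^*$. Take the runs of Lemma 9 with $\epsilon$ small and then $T=At_0$ large. The constants below do not depend on $\epsilon$ or $t_0$. As long as $z_t$ remains in $\mathcal B$, Lemma 10(a) gives
$$|x_t|+|E_t|\le C,\qquad|\delta_t|\le C/t,\qquad|\Delta z_t|\le C/(t^2\eta_t).$$
We control $y_t$, $E_t$ and $z_t$ in turn, up to a possible exit from $\mathcal B$.

First, (9) gives $t\Delta\log y_t=\mathbf 1-\Gamma y_t+o(1)$. By Lemma 8(b), $|y_t-y^*|\le C\epsilon$ for $t\ge T$.

Second, put $R_t=E_t-B(z_t,0)^{-1}\nabla\Psi(z_t)$. Since $\Delta z_t=o(\eta_t)$, (11) gives
$$|R_{t+1}|\le(1-\eta_t)|R_t|+\eta_t\big(C|y_t-y^*|+o(1)\big).$$
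The value $R_T$ is bounded, and $\sum_{T\le t<2T}\eta_t\to\infty$ as $T\to\infty$. Hence $|R_t|\le C\epsilon$ for $t\ge2T$.

Third, $z_t$ moves by only $O(1/(T\eta_T))\le\epsilon$ between $T$ and $2T$. After that, (12) gives
$$\Delta z_t=\frac{\nabla\Psi(z_t)+r_t}{t^2\eta_t},\qquad|r_t|\le C|R_t|+o(1)\le C\epsilon.$$
Since $\nabla^2\Psi(z^*)$ is negative definite and $H=\infty$, Lemma 8(b) gives $|z_t-z^*|\le C\epsilon<1$.

Thus $z_t$ never leaves $\mathcal B$. The same three recursions now give $y_t\to y^*$, then $R_t\to0$, and finally $z_t\to z^*$. Also $q_t\to0$, so the runs converge to $\pi^F$. ∎

## D Proof of Corollary 3

Each support pattern defines a face of the occupancy polytope, whose direction space $V$ has dimension $\sum_s(m_s-1)$. For almost every $r$, all the finitely many maps
$$V\ni v\mapsto(\langle r^i,v\rangle)_{i\in I},\qquad I\subset\{1,\dots,M\},$$
have full rank. Fix such an $r$. Full rank has the following consequence.

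**(G)** If $\dim V\ge n$ and $\bar\lambda^\top J$ is constant on the face for some $\bar\lambda\in\Lambda$, then $\dim V=n$, the image of the face has dimension $n$, and $\bar\lambda$ is unique and has positive entries.

An $n$-dimensional face of the Pareto front is the set of attainable returns maximizing some $\bar\lambda\in\Lambda$. Since $m_s\le M<K$ on the corresponding occupancy face, (G) proves the first assertion of (a).

Now suppose a run converges to $\pi$, whose supports $\mathcal A_s$ satisfy $\sum_s(m_s-1)\ge n$. Let $\bar\lambda$ be an accumulation point of $\lambda_t$. Logit differences within $\mathcal A_s$ converge, so their increments tend to zero. By (2), the numbers $\mu_\pi(s,a)\mathrm{Adv}_\pi^{\bar\lambda}(s,a)$ are equal for $a\in\mathcal A_s$. They sum to zero, so they all vanish.

By (3), $\bar\lambda^\top J$ is constant on the face. Hence (G) applies, and $\lambda_t\to\bar\lambda$. No action outside the supports has zero advantage, since $\bar\lambda^\top J$ would then be constant on a face of dimension $n+1$. In particular, all logits outside the supports are eventually monotone.

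We exclude positive advantages by adapting the logit-sum argument of Agarwal et al. (2021). Suppose $b_+\notin\mathcal A_s$ has positive advantage, so that its logit eventually increases. Let $I$ be the set of actions outside $\mathcal A_s$ whose logits tend to $-\infty$. Then $\pi_t(b|s)/\pi_t(b_+|s)\to0$ for $b\in I$. By (2), the sum
$$\theta_t(s,b_+)+\sum_{b\in I}\theta_t(s,b)$$
eventually increases.

The sum of all logits outside $\mathcal A_s$ is therefore bounded below. The logits in $\mathcal A_s$ have convergent differences and a sum bounded above, so each is bounded above. This contradicts $\pi_t(b_+|s)/\pi_t(a|s)\to0$ for $a\in\mathcal A_s$.

All advantages outside the supports are thus negative. By (3) and (G), $\pi$ lies in a regular facet, which proves (a).

There are finitely many regular facets, so (b) follows from Theorem 2(a). For (c), Theorem 1(b) shows that every limit is a deterministic policy or a center. ∎

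## E Proof of Theorem 4

In this appendix, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on the run and on a radius $R$, but not on time. We redefine several symbols:
$$h=\frac{\theta(1)-\theta(2)}2,\qquad S=\sinh h,\qquad C=\cosh h,\qquad\xi=\frac12\sum_{b\ge3}e^{\theta(b)-(\theta(1)+\theta(2))/2},$$
$$\delta=\lambda^1-\lambda^2,\qquad x_t=t\xi_t,\qquad U_t=t\delta_t.$$
The probabilities of actions 1 and 2 are $e^{\pm h}/(2(C+\xi))$. The other actions have total probability $p=\xi/(C+\xi)$. The weighted return is
$$\mathcal J=\lambda^\top J=\frac{C+\delta S}{2(C+\xi)}\in\big[\min\{\pi(1),\pi(2)\},\,1\big].$$
The policies with support $\{1,2\}$ form a regular facet $F$, with $\bar\lambda=(\frac12,\frac12)$.

### E.1 Basic Estimates

We have $\Delta h=\frac\alpha2\partial_h\mathcal J$ and $\eta_t=1/t$. Hence

$$\Delta h=\frac{\alpha(1+\xi C)}{4(C+\xi)^2}(\delta+\varphi),\qquad\varphi=\frac{\xi S}{1+\xi C},\qquad\Delta U_t=\hat\delta_{t+1}.\tag{19}$$

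For $b\ge3$ we have $\Delta\theta(b)=-\alpha\pi(b)\mathcal J$. Since the logits sum to zero,

$$\frac{\xi_{t+1}}{\xi_t}=\sum_{b\ge3}\frac{\pi(b)}p\exp\big(-\alpha\mathcal J(\pi(b)+p/2)\big).\tag{20}$$

Thus $\xi_t$ decreases and $\mathcal J\gtrsim C^{-2}$. It follows from (20) that

$$C_t^{-3}\lesssim\Delta(1/\xi_t)\lesssim1,\qquad\text{and so}\qquad x_t\gtrsim1.\tag{21}$$

The minimum-norm weights satisfy

$$\hat\delta\le-\varphi\quad\text{if }h>0,\qquad\qquad\hat\delta=-\xi S+O(\xi^2)\quad\text{if }|h|\le R.\tag{22}$$

The second statement follows from Lemma 6 for small $\xi$, and is trivial when $\xi$ is bounded away from zero.

The first statement is clear if $\hat\delta=-1$. Otherwise $\hat\lambda^1>0$, and the optimality conditions for $d=\nabla J\,\hat\lambda$ give
$$\langle\nabla\pi(1),d\rangle=|d|^2\le\langle\nabla\pi(2),d\rangle.$$
Since $\pi(1)>\pi(2)$, we obtain $\langle\nabla\log(\pi(1)/\pi(2)),d\rangle\le0$. By (19), this is $\hat\delta+\varphi\le0$.

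**Claim.** For each $R$ there is $A$ such that, if $|h_t|\le R$ and $U_t\le-Ax_t$, then $h_k<-R$ for some $k\in(t,2t]$. The symmetric statement holds when $U_t\ge Ax_t$.

*Proof.* Suppose $k\le2t$ and $|h|\le R$ on $[t,k]$. By (19), (22) and the monotonicity of $\xi$, for large $A$,
$$k(\delta_k+\varphi_k)\le U_t+O(x_t)\le-Ax_t/2.$$
Hence $-\Delta h_k\gtrsim A/k$. For large $A$, these decrements would sum to more than $2R$ by time $2t$. ∎

In E.2–E.4 we assume that $h_t\ge-R$ for all $t$, with $R\ge1$, and prove that the run converges to a point of $F$.

### E.2 The Policy Does Not Settle at a Vertex

Suppose $h_t\to\infty$. For $h\ge1$ we have $\varphi\asymp\min\{1,\xi C\}$, so $t\varphi_t\to\infty$ by (21). Then (22) gives $U_t\to-\infty$. Eventually $\delta_t<0$, and hence $\lambda^2\ge\max\{1/2,\mathcal J\}$. From then on, in each step:

- $\theta(2)$ increases by $\alpha\pi(2)(\lambda^2-\mathcal J)\ge0$;
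- $\theta(1)$ increases by at most $\alpha p$;
- $\log\sum_{b\ge3}e^{\theta(b)}$ decreases by an amount $\asymp p\mathcal J$.

The last two facts show that $\pi(1)/p$ grows by $O(1)$ per step. Since $\pi_t(1)\to1$, we get $p_t\gtrsim1/t$.

The ratio $\varrho=p/\pi(2)=2\xi e^h$ decreases, so $\pi(2)\gtrsim p$. The first and third facts then give
$$-\Delta\log\varrho_t\gtrsim p(\lambda^2-\mathcal J)+p\mathcal J\gtrsim1/t.$$
So there are $\kappa\in(0,1)$ and $k_0$ with $\varrho_k\ge(t/k)^\kappa\varrho_t$ for $k_0\le k\le t$. In particular $\varrho_t\to0$, and therefore $\varphi_t\sim\varrho_t/4$.

For large $k_0$, (22) gives $-U_t\ge\sum_{k_0<k\le t}\varphi_k$. Consequently
$$\liminf_t\frac{-\delta_t}{\varphi_t}\ge\int_0^1v^{-\kappa}\,dv=\frac1{1-\kappa}>1.$$
By (19), $h_t$ eventually decreases, a contradiction.

After enlarging $R$, the set $\mathcal T=\{t:h_t\le R\}$ is thus infinite. By (21), $\xi_t\to0$.

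### E.3 The Excursions Are Bounded

Since $h$ never falls below $-R$, the Claim gives $U_t\ge-Ax_t$ for $t\in\mathcal T$.

For $k\notin\mathcal T$, let $\tau$ be the next element of $\mathcal T$. Let $k'$ be the last index in $[k,\tau)$ with $h_{k'}\ge h_k$. Then $h$ decreases at step $k'$, so (19) gives
$$-U_{k'}\ge k'\varphi_{k'}\gtrsim\min\{k,x_{k'}C_k\}.$$
By (22) and $\hat\delta_\tau\le1$, we have $U_\tau\le U_{k'}+1$. Therefore

$$\min\{k,x_{k'}C_k\}\lesssim x_\tau.\tag{23}$$

Suppose $x_t\to\infty$ along a subsequence of $\mathcal T$. Summing (21) over $[t/2,t)$ produces indices $k$ in these intervals with $C_k^3\gtrsim x_t\to\infty$. Eventually $k\notin\mathcal T$, and $\tau\le t\le2k$. It follows that $x_{k'}\ge x_\tau/2$ and $k\ge x_\tau/(2\xi_\tau)$. Then (23) gives $\min\{1/\xi_\tau,C_k\}\lesssim1$, although both terms tend to infinity.

So $x_t$ is bounded on $\mathcal T$. Now (23) and (21) give $\min\{k,C_k\}\lesssim1$ for $k\notin\mathcal T$. Hence $h_t$ is bounded.

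### E.4 Bounded Runs Converge to the Center

Enlarge $R$ so that $|h_t|\le R$ for all $t$. By (21), $x_t\asymp1$, and by the Claim, $U_t$ is bounded. Lemma 7(a) shows that the actions $b\ge3$ become equally likely. Thus
$$\beta_t:=\frac12+\sum_{b\ge3}\Big(\frac{\pi_t(b)}{p_t}\Big)^2\to\frac12+\frac1{K-2}<1.$$
Up to errors $O(1/t)$, equations (19), (20) and (22) read
$$t\Delta h=\frac{\alpha(U+xS)}{4C^2},\qquad t\Delta U=-xS,\qquad t\Delta x=x-\frac{\alpha\beta_tx^2}{2C}.$$

Put $G(h)=\frac43(C^3-1)$ and $\mathcal E=\frac\alpha2U^2+xG(h)$. Since $G'=4C^2S$, the terms containing $U$ cancel:
$$t\Delta\mathcal E=xG+\alpha x^2\Big(S^2-\frac{\beta_tG}{2C}\Big)+O(1/t).$$
Once $\beta_t\le1$, the bracket is at least
$$S^2-\frac{2(C^3-1)}{3C}=\frac{(C-1)^2(C+2)}{3C}\ge0.$$
As $\mathcal E$ is bounded and $x_t\gtrsim1$, we conclude that $\sum_tG(h_t)/t<\infty$.

Because $\Delta h_t=O(1/t)$, each large time with $|h_t|\ge\epsilon$ begins a window that contributes a fixed positive amount to this sum. Hence $h_t\to0$, and the run converges to the center of $F$.

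### E.5 Final Result

By symmetry, the same conclusion holds if $h_t$ is bounded above. Theorem 2(a) excludes convergence in $F$ for almost every $\theta_1$, whatever $\lambda_1$ is. For such $\theta_1$,
$$\liminf_t h_t=-\infty,\qquad\limsup_t h_t=+\infty.$$
Since $\xi_t$ is bounded, this gives the stated upper and lower limits of $J^1=\pi(1)$ and $J^2=\pi(2)$.

The increments of $h_t$ are bounded, so $h_t$ visits a bounded interval infinitely often. By (21), $\xi_t\to0$, and hence $J^1+J^2=1-p_t\to1$. Finally,
$$\min_{\lambda\in\Lambda}|\nabla J\,\lambda|\le|\nabla J\,\bar\lambda|=\tfrac12|\nabla p|\le p\to0.\qquad∎$$

## F Proof of Proposition 5

Take a hub state $0$ and two directed paths of $k$ states, each returning to the hub.

- At the hub, actions 1 and 2 enter paths 1 and 2, with rewards $(1,0)$ and $(0,1)$. Action 3 enters a uniformly random path, with reward $(0,0)$.
- On a path, every action advances one step. Action 1 pays $(1,1)$ and the others pay $(0,0)$.

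Mix this kernel with the uniform kernel, giving the latter weight $\varepsilon>0$. Then Assumption 1 holds.

The stationary probability of the hub does not depend on the policy. It follows that $\mathcal A_0=\{1,2\}$, with $\mathcal A_s=\{1\}$ elsewhere, defines a regular facet with $\bar\lambda=(\frac12,\frac12)$. By symmetry and uniqueness, $z^*=0$.

Use the unit-speed coordinate $z=(\tau,-\tau)/\sqrt2$ at the hub. For $\varepsilon=0$, a state $s$ on path $i$ has
$$g_s=d_\pi(s)=\frac{\pi(i|0)}{k+1}.$$
Hence $\ell_s=\pm1/\sqrt2$ on the paths and $\ell_0=0$. By (5), $\nu=2k\cdot\frac23\cdot\frac12=2k/3$.

Policies near the center still induce irreducible chains at $\varepsilon=0$, so $\nu$ is continuous in $\varepsilon$ there. For small $\varepsilon>0$,
$$c^*>1+\nu>\frac{2k+1}3=\frac{|\mathcal S|}3.\qquad∎$$
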